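# Entropy and mutual information in networks whose weights only look Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica formula of Gabrié et al. gives the entropy of a random network at fixed noise, and is used at very small noise to imitate deterministic networks. We determine how far it can be pushed for a layer with binary inputs. There are three results. (i) For Gaussian weights, the formula holds uniformly over all activations down to noise $e^{-o(n)}$, and fails at $e^{-cn}$. For symmetric i.i.d. weights, the threshold is at noise variance $1/n$, up to logarithms. (ii) Below variance $1/n$, we construct weights for which a ReLU layer keeps an arbitrarily small fraction of the predicted information. Under the learning with errors assumption, no polynomial-time test tells them from i.i.d. Gaussian weights. (iii) A similar gap occurs at fixed noise, with bounded spectra and logarithmic depth. In these regimes no efficient estimator improves on a constant guess, even when it is given all the weights.

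---

The mutual information between two wide layers of a network is difficult to measure. Gabrié, Manoel, Luneau, Barbier, Macris, Krzakala and Zdeborová [1] proposed to compute it from the spectra of the weight matrices, through a replica formula. They proved the formula for two Gaussian layers, and indicated that smoothness of the activations and Gaussianity of the entries can both be dispensed with. They then applied it to trained weights, at noise variance $10^{-5}$ and width about $10^3$.

This raises two questions. The variance used is much smaller than $1/n$, whereas the proofs keep it fixed: how small may it be? Trained weights are not a fresh sample of the ensemble: is it enough that they look like one? Section 1 answers the first question with a uniform version of the formula and matching examples. Section 2 answers the second in the negative. Proofs are in the Supplementary Material.

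## 1. Low-noise model and main theoretical results

**A layer with binary inputs—** Let $X$ be uniform on $\{\pm1\}^n$. Let $W$ be an independent $m\times n$ matrix, with $m/n\to\alpha\in(0,\infty)$. The outputs are drawn independently as
$$
T_\mu\sim K(\,\cdot\mid S_\mu+\sigma N_\mu),\qquad S=S(X)=WX/\sqrt n ,
$$
where the $N_\mu$ are independent standard normal variables. The Markov kernel $K$ represents the activation, which may be stochastic. As in [1], the noise is added just before the activation. Both $K$ and $\sigma$ may depend on $n$. We study
$$
i_n(K,\sigma)=\tfrac1n I(X;T\mid W)\in[0,\ln2].
$$
This is also the normalized input–output information of a two-layer network with Gaussian inputs whose first layer has a Haar orthogonal matrix and sign activations.

**Replica formula—** Let $\xi,\xi',N$ be independent standard normal variables, and let $x$ be an independent uniform sign. For $V\in[0,1]$, put $s=\sqrt{1-V}\,\xi+\sqrt V\,\xi'$ and $t\sim K(\cdot\mid s+\sigma N)$. Define
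$$
\Gamma(V)=\sup_{A\ge0}\Big\{I(x;\sqrt A\,x+N)-\tfrac{AV}2\Big\},\qquad J_K(V)=I(s;t\mid\xi),
$$
$$
i_{\rm RS}(K,\sigma)=\inf_{V\in[0,1]}\big\{\Gamma(V)+\alpha J_K(V)\big\}. \tag{1}
$$
This is the one-layer prediction of [1] for the mutual information, in the inf–sup form of [2]. The function $\Gamma$ is non-increasing and tends to $\Gamma(0)=\ln2$ as $V\to0$. Also $J_K(0)=0$.

We use the following case of the main theorem of Barbier, Krzakala, Macris, Miolane and Zdeborová.

**Fact [2].** *Let $Q$ be a fixed kernel with finitely many outputs, constant on each cell of a finite partition of $\mathbb R$ into intervals. If the entries of $W$ are i.i.d. with mean zero, variance one and finite third absolute moment, then $i_n(Q,0)\to i_{\rm RS}(Q,0)$.*

**Range of validity—** The formula holds far beyond fixed noise, with no regularity of the activation.

**Theorem 1 (Uniform replica formula).** *Suppose that either*

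*(a) the entries of $W$ are i.i.d. standard normal and $\sigma\ge e^{-o(n)}$; or*

*(b) they are i.i.d. with a fixed symmetric law of variance one and finite third absolute moment, and $\sigma\ge(\ln n)^5/\sqrt n$.*

*Then $\sup_K|i_n(K,\sigma)-i_{\rm RS}(K,\sigma)|\to0$.*

The idea is that a posterior with extensive entropy has a regular projection on a fresh row of $W$. The fine structure of the activation then contributes the same amount of information, whatever that posterior is. We can therefore remove the fine structure one unit at a time.

**Matching examples—** For $\sigma\to0$, we call *sparse ReLU* the activation $\max(z-b,0)$, with $b$ chosen so that
$$
p:=\mathbb P(\xi+\sigma N>b)=\frac{\ln2}{\alpha\ln(1/\sigma)} .
$$
For polynomially small noise the threshold is mild: $b\sim\sqrt{2\ln\ln n}$.

**Theorem 2 (Both thresholds are sharp).** *In each of the following cases $i_{\rm RS}\to\ln2$.*

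*(a) For Gaussian weights, the sparse ReLU and $\sigma=e^{-cn}$ with $c>0$, one has $\limsup i_n\le(1-2^{-1/c})\ln2$.*

*(b) For uniform $\pm1$ weights, the sparse ReLU and $\sigma=n^{-a}$ with $a>1/2$, one has $\limsup i_n\le(\ln2)/(2a)$.*

*(c) For uniform $\pm1$ weights, the activation $z\bmod(2/\sqrt n)$ and $\sigma=o(n^{-1/2})$, one has $i_n=0$.*

Thus condition (a) of Theorem 1 is optimal, and condition (b) is optimal up to the factor $(\ln n)^5$.

## 2. Intractable models for deep learning

**Weights that look Gaussian—** A matrix of signs is easy to recognize. One could hope that a suitable test on the weights would always reveal whether the formula applies. A standard cryptographic assumption rules this out.

**Assumption (Learning with errors, LWE).** *Let $q\le\mathrm{poly}(d)$ be prime, let $\beta q\ge\sqrt d$, and let $s$ be uniform in $\mathbb Z_q^d$. Consider polynomially many pairs $(c,\langle s,c\rangle/q+e\bmod1)$, with independent $c$ uniform in $\mathbb Z_q^d$ and $e\sim\mathcal N(0,\beta^2)$. They are indistinguishable from independent uniform pairs.*

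Here *indistinguishable* means that every polynomial-time test has advantage $d^{-\omega(1)}$. Real numbers are supplied to polynomially many bits. The assumption follows from the worst-case quantum hardness of approximating standard lattice problems within polynomial factors [4].

**Theorem 3 (Pseudo-Gaussian weights).** *For every $a>1/2$ there is an efficiently samplable $m\times n$ random matrix $W^*$ with the following properties.*

*(i) Any $\lceil n/\ln^2n\rceil$ of its columns are within total variation $n^{-\omega(1)}$ of independent standard Gaussian columns. Its limiting spectrum is that of a Gaussian matrix.*

*(ii) Under LWE, the whole of $W^*$ is indistinguishable from an i.i.d. standard Gaussian matrix.*

*(iii) For the sparse ReLU and $\sigma=n^{-a}$, it gives $\limsup i_n\le(\ln2)/(2a)$.*

*(iv) For the activation $z\bmod h$, where $h=1/(\sqrt n\ln n)$ and $n^{-a}\le\sigma=o(h)$, it gives $i_n\to0$.*

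*In (iii) and (iv), both the replica prediction and the true value for Gaussian weights tend to $\ln2$. Only (ii) uses LWE.*

**Corollary.** *Assume LWE, and consider the layer in (iii).*

*(a) For any polynomial-time estimator of $I(X;T)$ from the weights, the mean absolute errors on Gaussian weights and on $W^*$ add up to at least $(1-\frac1{2a}-o(1))\,n\ln2$.*

*(b) For truly Gaussian weights, no polynomial-time algorithm predicts $X_1$ from $(W,T)$ with accuracy above $\frac12+\sqrt{\ln2/(4a)}+o(1)$, although $I(X;T\mid W)=n\ln2-o(n)$.*

The constant guess $\frac n2\ln2$ has total error at most $n\ln2$, so (a) is optimal as $a\to\infty$. Part (b) concerns the kind of task studied in [1], where a recognition model recovers one bit of the code of a generative model. Nearly maximal mutual information can coexist with an accuracy close to chance for every efficient learner.

**Fixed noise—** Depth can replace small noise, and the activations can then be fixed. Recall that hardtanh clips its argument to $[-1,1]$.

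**Theorem 4 (Logarithmic depth).** *Fix $\sigma_0>0$ and $\varepsilon\in(0,1)$. There is a network with input $X$ and $O(\ln n)$ linear or hardtanh layers of widths $\Theta(n)$, with noise variance $\sigma_0^2$ before the last activation only, such that:*

*(i) its weight matrices are independent and orthogonally invariant, with norms $O(1)$ with high probability, and its mean mutual information is $n\ln2-o(n)$;*

*(ii) after replacing one matrix, the mean mutual information is at most $\varepsilon n$ for large $n$, while under LWE the two collections of weights are indistinguishable.*

**Other related works—** The formula is proved in [2] for one layer with independent entries, and by Chen and Xia [3] for any fixed number of Gaussian layers. These theorems keep the channel fixed. The mechanism of Theorem 2(b) is that of the coin-weighing bound of Erdős and Rényi [5]: a sum of $n$ signs has entropy about $\frac12\ln n$. The Fourier estimate in the proof of Theorem 1 adapts Kaufman's argument for projections of measures [6]. Reeves [7] studies Gaussian projections with related aims.

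The matrices of Theorem 3 combine two known devices. The first is the lossy form of LWE [8, 9], of which part (iv) is a direct translation to real weights. The second turns uniform residues into Gaussian variables [10, 11]. Bogdanov, Rosen, Vafa and Vaikuntanathan [12] show that near-collisions of Gaussian maps on a grid are hard to find, at the same scale $n^{-1/2}$. Undetectable modifications of Gaussian weights have also been used to plant backdoors [13, 14]. Here the modification changes the entropy at leading order, for typical inputs of a ReLU or hardtanh network.

Entropy estimation is known to need exponentially many samples in general [15], and to be cryptographically hard for specially built circuits [16, 17]. Our hard instances pass every efficient test of membership in the ensemble for which the answer is known.

## 3. Conclusion and perspectives

For binary inputs, the replica formula survives down to almost exponentially small noise. Its insensitivity to the law of the weights ends at variance $1/n$. Below that level, under LWE, no efficient inspection of the weights can justify its use.

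These examples do not contradict the theorem of [1], where all parameters are fixed. Nor do they show that its experiments, which have continuous inputs, are inaccurate. We do not know whether pseudo-Gaussian weights can violate the formula when depth and noise are both fixed. Extending Theorem 1 to continuous inputs is also open.

## References

[1] M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala, L. Zdeborová. Entropy and mutual information in models of deep neural networks. arXiv:1805.09785.

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. PNAS, 2019. arXiv:1708.03395.

[3] H.-B. Chen, J. Xia. Free energy of multi-layer generalized linear models. arXiv:2108.12615.

[4] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.

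[5] P. Erdős, A. Rényi. On two problems of information theory. Publ. Math. Inst. Hungar. Acad. Sci., 1963.

[6] R. Kaufman. On Hausdorff dimension of projections. Mathematika, 1968.

[7] G. Reeves. Conditional central limit theorems for Gaussian projections. ISIT, 2017.

[8] S. Goldwasser, Y. Kalai, C. Peikert, V. Vaikuntanathan. Robustness of the learning with errors assumption. ICS, 2010.

[9] J. Alwen, S. Krenn, K. Pietrzak, D. Wichs. Learning with rounding, revisited. CRYPTO, 2013.

[10] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS, 2022.

[11] N. Vafa, V. Vaikuntanathan. Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.

[12] A. Bogdanov, A. Rosen, N. Vafa, V. Vaikuntanathan. Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331.

[13] S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.

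[14] A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. Preprint.

[15] Z. Goldfeld et al. Estimating information flow in deep neural networks. arXiv:1810.05728.

[16] Z. Dvir, D. Gutfreund, G. Rothblum, S. Vadhan. On approximating the entropy of polynomial mappings. ICS, 2011.

[17] A. Gheorghiu, M. Hoban. Estimating the entropy of shallow circuit outputs is hard. arXiv:2002.12814.

[18] B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist., 1965.

---

# Supplementary Material

Write $\gamma$ for the standard normal law and its density, $\gamma_{s,\sigma}$ for $\mathcal N(s,\sigma^2)$, and $h_2$ for the binary entropy. Constants $C$ do not depend on $n$ or $K$. "With high probability" means with probability tending to one.

## S1. Proof of the uniform replica formula

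We may lower $\sigma$ to $\min\{\sigma,(\ln n)^5/\sqrt n\}$ by moving the remaining noise into $K$. This changes neither $i_n$ nor $i_{\rm RS}$, and preserves (a) and (b). So assume $\sigma\to0$. It suffices to show that, given any tolerance, every sequence of sizes $n$ and kernels $K=K_n$ has a subsequence along which the error is within that tolerance.

### S1.1 Scalar channels

For a law $\rho$ on $\mathbb R$, let $\rho K$ be its image under $K$. Set
$$
D_K(\rho)=\mathrm{KL}(\rho K\,\|\,\gamma K),\qquad j_n=\mathbb E\,D_K(\gamma_{\xi,\sigma}).
$$
If $s$ has law $\chi$, with finite variance, and $t\sim K(\cdot\mid s+\sigma N)$, then
$$
I(s;t)=\mathbb E\,D_K(\gamma_{s,\sigma})-D_K(\chi*\gamma_{0,\sigma}). \tag{2}
$$
Apply (2) conditionally on $\xi$, and bound the last term by data processing. This gives $J_K(V)\ge j_n-\frac12\ln(1/V)-\sigma^2/2$. Hence, for every $\delta\in(0,1)$,
$$
i_{\rm RS}(K,\sigma)\ge\min\big\{\Gamma(\delta),\ \alpha\big(j_n-\tfrac12\ln(1/\delta)-1\big)\big\}. \tag{3}
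$$

For a density $\rho$, put $M(\rho)=\int\rho\,(\ln(\rho/\gamma))_+^{3/2}$. Since $(\ln\rho)_+^{3/2}\le C\rho$,
$$
M(\rho)\le C\Big(1+\|\rho\|_2^2+\int|z|^3\rho\Big). \tag{4}
$$

**Lemma 1 (Continuity).** *For all kernels $K$, densities $\rho,\rho'$ and $\lambda\ge1$,*
$$
|D_K(\rho)-D_K(\rho')|\le(\lambda+1)\|\rho-\rho'\|_1+2e^{-\lambda}+\lambda^{-1/2}\big(M(\rho)+M(\rho')\big).
$$

*Proof.* Take $z\sim\gamma$ and $t\sim K(\cdot\mid z)$. Then $D_K(\rho)=\mathbb E f\ln f$, where $f=\mathbb E[\rho(z)/\gamma(z)\mid t]$. Clipping the logarithm to $[-\lambda,\lambda]$ makes $u\ln u$ a $(\lambda+1)$-Lipschitz function. It changes its value by at most $e^{-\lambda}+\lambda^{-1/2}u(\ln u)_+^{3/2}$. Now use Jensen's inequality for the convex functions $|u|$ and $u(\ln u)_+^{3/2}$. ∎

By symmetry of the entries, the law of $S_\mu(x)$ does not depend on $x$. Its third absolute moment is bounded. We claim that
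$$
\mathbb E\,D_K(\gamma_{S_\mu,\sigma})=j_n+o(1). \tag{5}
$$
In case (a) there is no error term. In case (b), the Berry–Esseen theorem in Wasserstein distance gives a coupling with $\mathbb E|S_\mu-\xi|\le C/\sqrt n$. We also have
$$
\|\gamma_{s,\sigma}-\gamma_{s',\sigma}\|_1\le|s-s'|/\sigma,\qquad M(\gamma_{s,\sigma})\le C\big((\ln n)^{3/2}+|s|^3\big).
$$
Lemma 1 with $\lambda=(\ln n)^4$ bounds the error in (5) by $C/\sqrt{\ln n}$.

### S1.2 Exchanging one unit

For a law $\nu$ on $\{\pm1\}^n$, let $I_K(\nu)$ be the information about $X\sim\nu$ given by one unit, conditionally on its fresh row of weights. Define $I_Q(\nu)$ and $J_Q$ likewise for a kernel $Q$ as in the Fact, applied without noise.

Fix $\eta,\varepsilon>0$. Choose $\delta\in(0,\frac12)$ with $h_2(\delta)\le\eta/2$ and $\Gamma(\delta)\ge\ln2-\eta$.

**Lemma 2 (The fine structure adds a constant).** *There are a subsequence, a fixed kernel $Q$ as in the Fact, and numbers $0\le\Delta_n\le j_n$ such that, for large $n$,*
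$$
|I_K(\nu)-I_Q(\nu)-\Delta_n|\le\varepsilon\quad\text{whenever }\max_x\nu(x)\le e^{-\eta n},
$$
$$
|J_K(V)-J_Q(V)-\Delta_n|\le\varepsilon\quad\text{whenever }V\in[\delta,1].
$$

*Proof.* In the first case, let $\chi$ be the law of $w\cdot X/\sqrt n$ given the row $w$. In the second, let it be the law of $s$ given $\xi$. Put $\rho=\chi*\gamma_{0,\sigma}$. All bounds below are uniform in $\nu$ and $V$, and constants may depend on $\delta$.

*Step 1: regularity of $\rho$.* In the first case,
$$
\mathbb E|\hat\rho(u)|^2=e^{-\sigma^2u^2}\sum_{x,x'}\nu(x)\nu(x')\,\psi(2u/\sqrt n)^{d_H(x,x')},
$$
where $\psi$ is the characteristic function of an entry and $d_H$ is the Hamming distance. Pairs with $d_H\le\delta n$ have total weight at most $e^{h_2(\delta)n-\eta n}\le e^{-\eta n/2}$. If $B$ is the third absolute moment of an entry, Taylor's formula gives $|\psi(v)|\le e^{-v^2/4}$ for $|v|\le1/B$. Therefore
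$$
\mathbb E|\hat\rho(u)|^2\le e^{-\delta u^2}+e^{-\sigma^2u^2}\big(e^{-\eta n/2}+\mathbf 1\{|u|>\sqrt n/(2B)\}\big).
$$
For Gaussian entries the indicator is absent. Under (a) or (b), the integral of the second term tends to zero. In the second case, $|\hat\rho(u)|^2\le e^{-\delta u^2}$ directly. Using Plancherel's identity for the first two bounds, we obtain in both cases
$$
\mathbb E\|\rho\|_2^2\le C,\qquad \mathbb E\|\rho(\cdot+v)-\rho\|_2^2\le Cv^2+o(1),\qquad \mathbb E\!\int|z|^3\rho\le C, \tag{6}
$$
uniformly in $v$.

*Step 2: a finite partition.* Divide $[-R,R]$ into intervals of length $\tau$, and add the two tails. Call the cells $E_k$. Let $\gamma^k$ be $\gamma$ conditioned on $E_k$, and put $\bar\rho=\sum_k\rho(E_k)\gamma^k$.

On $[-R,R]$, the squared $L^2$ distance from $\rho$ to its Lebesgue cell averages is at most $\tau^{-1}\int_{-\tau}^\tau\|\rho(\cdot+v)-\rho\|_2^2\,dv$. On each bounded cell, $\gamma$ varies by a factor of at most $e^{R\tau}$. Thus (6) gives
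$$
\mathbb E\|\rho-\bar\rho\|_1\le C(R^{-3}+\tau\sqrt R)+e^{R\tau}-1+o(1).
$$
Jensen's inequality and (4) give $\mathbb EM(\bar\rho)\le\mathbb EM(\rho)\le C$. In Lemma 1, choose first $\lambda$ large, then $R$ large, then $\tau$ small. For large $n$ we get
$$
\mathbb E|D_K(\rho)-D_K(\bar\rho)|\le\varepsilon/4. \tag{7}
$$

*Step 3: finitely many outputs.* The likelihood ratios $f_k=d(\gamma^kK)/d(\gamma K)$ form a vector $f$ in the fixed box $\prod_k[0,1/\gamma(E_k)]$. The quantity $D_K(\bar\rho)$ is the mean of $u\ln u$ at $u=\sum_k\rho(E_k)f_k$, under $\gamma K$.

Cut the box into small boxes. For $z\in E_k$, let $Q_n(\cdot\mid z)$ be the law of the small box containing $f(t)$, where $t\sim\gamma^kK$. Passing from $D_K(\bar\rho)$ to $D_{Q_n}(\rho)$ replaces $f$ by its conditional mean in that small box. By uniform continuity of $u\ln u$, the change is at most $\varepsilon/8$ if the boxes are small enough.

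The $Q_n$ are stochastic matrices of fixed size, so they converge along a subsequence to some $Q$. The divergence is jointly continuous in the matrix and the cell masses, because the likelihood ratios are bounded. Hence, for large $n$ and every law $\rho'$,
$$
|D_Q(\rho')-D_K(\bar\rho')|\le\varepsilon/4. \tag{8}
$$

*Step 4: conclusion.* Put $j_Q=\sum_k\gamma(E_k)D_Q(\gamma^k)$. By (2) and (5), the information given by $K$ is
$$
j_n-\mathbb ED_K(\rho)+o(1).
$$
By the central limit theorem, the pre-activation lies in $E_k$ with probability $\gamma(E_k)+o(1)$, and adding $\sigma N$ changes its cell with probability $o(1)$. Since $D_Q$ is a continuous function of the cell masses, the information given by $Q$ is
$$
j_Q-\mathbb ED_Q(\rho)+o(1).
$$
By (7) and (8), their difference is within $\varepsilon/2+o(1)$ of $j_n-j_Q$. Finally, convexity, Lemma 1 and (8) give
$$
j_n\ge\sum_k\gamma(E_k)D_K(\gamma^k*\gamma_{0,\sigma})=\sum_k\gamma(E_k)D_K(\gamma^k)+o(1)\ge j_Q-\varepsilon/4-o(1).
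$$
Take $\Delta_n=(j_n-j_Q)_+$. ∎

### S1.3 Concentration of the posterior probability

**Lemma 3.** *Suppose $j_n$ is bounded. Observe at most $m$ units with their rows, each using either $(K,\sigma)$ or $Q$. Let $\pi$ be the posterior of $X$, and $F=-\ln\pi(X)$. Then $\mathbb E|F-\mathbb EF|=o(n)$, uniformly in the choice of units.*

*Proof.* Multiply the $i$-th column of $W$ by $X_i$. This preserves the law of $W$, so we may fix $X=(1,\dots,1)$. The pairs formed by a row and its output are then independent.

Let $\iota_\mu$ be the change in $F$ when unit $\mu$ is removed. The $\mu$-th martingale difference $\zeta_\mu$ of $F$ satisfies $\|\zeta_\mu\|_{3/2}\le2\|\iota_\mu\|_{3/2}$. The inequality $\mathbb E|\sum\zeta_\mu|^{3/2}\le2\sum\mathbb E|\zeta_\mu|^{3/2}$ of [18] gives
$$
\mathbb E|F-\mathbb EF|^{3/2}\le C\sum_\mu\mathbb E|\iota_\mu|^{3/2}. \tag{9}
$$
The law of $\iota_\mu$ is unaffected by fixing $X$, so we bound it in the original model.

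For a unit of type $K$, let $\rho$ be the law of $Z=S_\mu+\sigma N_\mu$ given the weights and the other outputs. Bayes' formula gives $\iota_\mu=\iota'-\iota''$, where
$$
\iota'=\ln\frac{d(\gamma_{S_\mu,\sigma}K)}{d(\gamma K)}(T_\mu),\qquad \iota''=\ln\frac{d(\rho K)}{d(\gamma K)}(T_\mu).
$$
Each of $\iota_\mu,\iota',\iota''$ is a log-likelihood ratio evaluated under its numerator. Each is therefore below $-u$ with probability at most $e^{-u}$. It remains to bound $\iota'_+$.

By (5), $\mathbb E\iota'_+\le j_n+2$. Put $L=\ln(1/\sigma)=o(n)$. Apply Jensen's inequality to $u(\ln u-L)_+^{3/2}$, as in Lemma 1:
$$
\mathbb E(\iota'-L)_+^{3/2}\le\mathbb E\Big(\ln\frac{\gamma_{S_\mu,\sigma}(Z)}{\gamma(Z)}-L\Big)_+^{3/2}\le\mathbb E(Z^2/2)^{3/2}\le C.
$$
Since $(\iota'_+)^{3/2}\le2\sqrt L\,\iota'_++2(\iota'-L)_+^{3/2}$, we get $\mathbb E|\iota_\mu|^{3/2}\le C\sqrt L$.

For a unit of type $Q$ the same decomposition has $\iota'$ bounded above, so this moment is bounded. The right side of (9) is thus $O(n\sqrt L)=o(n^{3/2})$. ∎

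### S1.4 Proof of Theorem 1

First suppose that $j_n$ is bounded, and take $Q$ and $\Delta_n$ from Lemma 2. Let $H_k$ be the conditional entropy of $X$ when the first $k$ units use $(K,\sigma)$ and the others use $Q$. If $\pi$ is the posterior given all units except the $k$-th, then
$$
H_{k-1}-H_k=\mathbb E\big[I_K(\pi)-I_Q(\pi)\big].
$$

Assume $\max(H_{k-1},H_k)\ge3\eta n$. Then $\mathbb E[-\ln\pi(X)]\ge3\eta n$. Let $\theta$ be the mass under $\pi$ of $\{x:\pi(x)>e^{-2\eta n}\}$. Lemma 3 gives $\mathbb E\theta\to0$, uniformly in $k$.

When $\theta\le\frac12$, let $\nu$ be $\pi$ conditioned on the complement of that set. Lemma 2 applies to $\nu$. Both $I_K$ and $I_Q$ are bounded over all input laws, by (2) and (5). Conditioning on the indicator of the set therefore gives $|I_K(\pi)-I_K(\nu)|\le C\theta+h_2(\theta)$, and the same for $Q$. For large $n$ we conclude that
$$
\max(H_{k-1},H_k)\ge3\eta n\quad\Longrightarrow\quad|H_{k-1}-H_k-\Delta_n|\le2\varepsilon. \tag{10}
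$$

It follows that
$$
|H_m-(H_0-m\Delta_n)_+|\le3\eta n+2\varepsilon m. \tag{11}
$$
Indeed, if every $H_k$ is at least $3\eta n$, we sum (10). Otherwise, summing up to the first index with $H_k<3\eta n$ gives $H_0-m\Delta_n\le3\eta n+2\varepsilon m$. Summing from the last such index gives $H_m\le3\eta n+2\varepsilon m$.

By the Fact, $H_0/n\to\ln2-i_{\rm RS}(Q,0)$. So (11) places $i_n(K,\sigma)$ within $3\eta+2\alpha\varepsilon+o(1)$ of
$$
\min\{\ln2,\ i_{\rm RS}(Q,0)+\alpha\Delta_n\}. \tag{12}
$$
For either kernel, restricting the infimum in (1) to $\{0\}\cup[\delta,1]$ changes it by at most $\eta$. The second part of Lemma 2, with $\Delta_n\ge0$, thus places $i_{\rm RS}(K,\sigma)$ within $2\eta+\alpha\varepsilon$ of (12). Since $\eta$ and $\varepsilon$ are arbitrary, this settles the bounded case.

If $j_n\to\infty$, let $K'$ erase the output of $K$ with probability $1-A/j_n$, where $A$ is a constant. Its value of $j_n$ is $A$. By (3), $i_{\rm RS}(K',\sigma)\ge\ln2-\eta$ for $A$ large. By the bounded case, $i_n(K',\sigma)\ge\ln2-\eta-o(1)$. Both quantities are at least as large for $K$, and at most $\ln2$. So both tend to $\ln2$. ∎

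## S2. Construction of the examples

### S2.1 The replica predictions

Consider the sparse ReLU, and write $J_K(V)$ as the mean of a log-likelihood ratio. The atom at zero contributes a non-negative amount, by the log-sum inequality. When the output is positive, the log-likelihood ratio is at least $\ln(\sqrt V/\sigma)-N^2/2$. By Cauchy–Schwarz,
$$
J_K(V)\ge p\ln(\sqrt V/\sigma)-\tfrac12\sqrt{3p}.
$$
Hence $\alpha J_K(V)\ge\ln2-o(1)$, uniformly for $V\ge\delta$. Letting $\delta\to0$ shows that $i_{\rm RS}\to\ln2$.

Next consider $z\bmod h$, with $h\to0$ and $\sigma=o(h)$. The density of $\gamma K$ is at most $2/h$. The differential entropy of $\gamma_{s,\sigma}K$ is at most $\ln(\sigma\sqrt{2\pi e})$. So $j_n\ge\ln(h/\sigma)-C\to\infty$, and (3) gives $i_{\rm RS}\to\ln2$.

For $\sigma\ge n^{-a}$, Theorem 1(a) shows that Gaussian weights attain these predictions.

### S2.2 The matrix $W^*$

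Fix $\kappa\ge4$. For Theorem 3 we take $\kappa=a+4$. Let $d=2\lceil n/\ln^2n\rceil$ and $\beta=n^{-\kappa}$, and let $q$ be a prime of order $n^{\kappa+1}$. Draw independently:

- a uniform matrix $\mathsf C\in\mathbb Z_q^{d\times n}$, with columns $c_i$;
- uniform vectors $s_1,\dots,s_m\in\mathbb Z_q^d$;
- errors $e_{\mu i}\sim\mathcal N(0,\beta^2)$.

Put $U_{\mu i}=\langle s_\mu,c_i\rangle/q+e_{\mu i}\bmod1$. Given these variables, draw the entries $W^*_{\mu i}$ independently from the grids $(U_{\mu i}+\mathbb Z)/\ln n$, with probabilities proportional to $\gamma$. This can be done in polynomial time to any polynomial number of bits.

Poisson summation gives, uniformly in $u$ and for $k=0,1,2,4$,
$$
\frac1{\ln n}\sum_{w\in(u+\mathbb Z)/\ln n}w^k\gamma(w)=\mathbb E\xi^k+O(e^{-\ln^2n}). \tag{13}
$$
The case $k=0$ shows that a uniform residue produces an entry with density $\gamma\cdot(1+O(e^{-\ln^2n}))$. The other cases, with the Berry–Esseen theorem given $U$ and $X$, show that
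$$
\sup_z|\mathbb P(S_\mu\le z)-\mathbb P(\xi\le z)|=O(n^{-1/2}). \tag{14}
$$

*Proof of Theorem 3(i).* Any fixed $d/2$ columns of $\mathsf C$ are linearly independent, except with probability at most $q^{-d/2}$. Their inner products with the $s_\mu$ are then independent and uniform in $\mathbb Z_q$. Since $\beta q$ is of order $n$, Poisson summation shows that the corresponding residues are uniform up to exponentially small total variation. Now apply (13) with $k=0$.

Given $U$, the entries are independent with bounded fourth moments. Their means and variances are within $n^{-\omega(1)}$ of $0$ and $1$. The Marchenko–Pastur theorem gives the spectrum. ∎

*Proof of Theorem 3(ii).* Each row of $U$, together with $\mathsf C$, consists of $n$ LWE samples with its own secret. Replace these rows one at a time by uniform rows. A distinguisher can simulate all the other rows from $\mathsf C$, so LWE makes $U$ indistinguishable from a uniform matrix. For uniform $U$, (13) puts the resulting weights within total variation $n^{-\omega(1)}$ of a Gaussian matrix. ∎

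### S2.3 Upper bounds on the information

Let $\Omega$ denote all the variables drawn in S2.2. Conditioning on $\Omega$ rather than on $W^*$ does not change the mutual information. With $h=1/(\sqrt n\ln n)$, define
$$
\hat S_\mu=S_\mu-h\sum_ie_{\mu i}X_i .
$$
Because $X$ has integer coordinates,
$$
\hat S_\mu\in h\big(\langle s_\mu,\mathsf CX\rangle/q+\mathbb Z\big). \tag{15}
$$
Given $\Omega$, the value $\hat S_\mu$ is thus determined by $\mathsf CX\bmod q$ and the integer $\lfloor\hat S_\mu/h\rfloor$. With high probability all $|e_{\mu i}|\le n^{1-\kappa}$, and then
$$
\max_\mu|\hat S_\mu-S_\mu|\le n^{2-\kappa}. \tag{16}
$$

**Lemma 4.** *Let $R_1,\dots,R_m$ be discrete functions of $(X,\Omega)$. Suppose that the output $T$ can be coupled with a variable $\hat T$ so that $\mathbb P(T\ne\hat T)\to0$. Suppose also that, given $\Omega$, the law of $\hat T$ depends on $X$ only through $\mathsf CX\bmod q$ and the $R_\mu$. Then*
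$$
I(X;T\mid W^*)\le\sum_\mu H(R_\mu)+o(n).
$$

*Proof.* Conditioning on whether $T=\hat T$ gives
$$
I(X;T\mid\hat T,\Omega)\le\ln2+\mathbb P(T\ne\hat T)\,n\ln2=o(n).
$$
Data processing gives $I(X;\hat T\mid\Omega)\le d\ln q+\sum_\mu H(R_\mu)$, and $d\ln q=O(n/\ln n)$. ∎

*Proof of Theorem 3(iii) and (iv).* By (16), replacing $S$ by $\hat S$ before adding the noise costs at most $mn^{2-\kappa}/\sigma+o(1)=o(1)$ in total variation. For the activation $z\bmod h$, (15) shows that the new output depends on $X$ only through $\mathsf CX\bmod q$. Lemma 4 with constant $R_\mu$ proves (iv).

For (iii), if $b-\sigma\ln n<\hat S_\mu\le\ln^2n$, set
$$
R_\mu=\lfloor\hat S_\mu/h\rfloor,\qquad \hat T_\mu=(\hat S_\mu+\sigma N_\mu-b)_+ .
$$
Otherwise set $R_\mu=*$ and $\hat T_\mu=0$.

With high probability all $N_\mu\le\ln n$ and all $|W^*_{\mu i}|\le\ln n$. Hoeffding's inequality in $X$ then gives $\max_\mu\hat S_\mu\le\ln^2n$ with high probability. So Lemma 4 applies.

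The symbol $R_\mu$ takes $n^{1/2+o(1)}$ values. By (14), it differs from $*$ with probability at most $(1+o(1))p$. Hence
$$
H(R_\mu)\le h_2(2p)+\big(\tfrac12+o(1)\big)p\ln n=\frac{\ln2}{2a\alpha}+o(1).
$$
Summing over $\mu$ proves (iii). ∎

*Proof of Theorem 2.* For weights $\pm1$ one has $S_\mu\in h(n/2+\mathbb Z)$ exactly, with $h=2/\sqrt n$. Part (c) follows at once. Part (b) follows from the preceding proof, with $\hat S=S$ and without $\mathsf C$.

In (a), the variables $S_\mu+\sigma N_\mu$ are independent when averaged over the weights. So $\mathbb P(T=0)=(1-p)^m\to2^{-1/c}$. Conditioning on whether $T=0$ gives $I(X;T\mid W)\le\ln2+\mathbb P(T\ne0)\,n\ln2$. ∎

*Proof of the Corollary.* Clip the estimator to $[0,n\ln2]$, which cannot increase its error. By Theorem 3(ii), its means under the two ensembles differ by $o(n)$. The means of the true values differ by at least $(1-\frac1{2a}-o(1))n\ln2$. This proves (a).

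For (b), the inputs are independent and the columns of $W^*$ are exchangeable. Hence
$$
I(X_1;T\mid W^*)\le\tfrac1nI(X;T\mid W^*)\le\frac{\ln2}{2a}+o(1).
$$
By Fano's and Pinsker's inequalities, any accuracy $P$ under $W^*$ satisfies $2(P-\frac12)^2\le\frac{\ln2}{2a}+o(1)$. Given the weights, one can sample $(X,T)$ and check a prediction in polynomial time. The accuracy of an efficient predictor therefore changes by $o(1)$ between the two ensembles. ∎

## S3. Proof of Theorem 4

Write $\varphi$ for hardtanh. The network has three parts.

1. There are $\lceil\log_2\ln n\rceil$ linear layers, each with twice a Haar orthogonal matrix. Their product is $gO$, with $O$ orthogonal and $\ln n\le g\le2\ln n$.
2. One hardtanh layer has $m=\lceil\varepsilon n/4\rceil$ units and matrix $WO^{\mathsf T}/\sqrt n$. Its output is $u(x)=\varphi(gS(x))$.
3. There are $r=O(\ln n)$ hardtanh layers of width $n'=\Lambda n$. Their weights are i.i.d. centered Gaussian, with variance $g_0^2$ divided by the number of inputs, where $g_0=288$.

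The depth $r$ and the integer constant $\Lambda$ are fixed below. For Gaussian $W$, the matrix $WO^{\mathsf T}$ is Gaussian and independent of the earlier layers. All norms are bounded with high probability. The second ensemble takes $W=W^*$. It is indistinguishable from the first by the proof of Theorem 3(ii), which applies to any fixed $\kappa$.

### S3.1 Gaussian weights keep the information

Normalize inner products and norms by the dimension, and put
$$
\mathcal A(u,v)^2=|u|^2|v|^2-\langle u,v\rangle^2=k^{-2}\sum_{i<j}(u_iv_j-u_jv_i)^2,\qquad u,v\in\mathbb R^k .
$$

*Initial separation.* A coordinate of $u(x)$ is unsaturated with probability at most $1/g$. Since $2^n2^mg^{-m/4}\to0$, with high probability every $u(x)$ has at least three quarters of its coordinates equal to $\pm1$.

A row satisfies $|gS_\mu(X)|\le\frac12$ with probability at least $1/(3g)$. With high probability there are at least $m/(4g)$ such rows. Condition on $X$ and on this set of rows, which leaves the rows independent. For $x'\ne X$, the unconditioned variable $S_\mu(x')-S_\mu(X)$ is Gaussian with variance at least $4/n$. For a row in the set and a constant $C_1$, it follows that
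$$
\mathbb P\big(|S_\mu(x')-S_\mu(X)|<n^{-C_1}\big)\le3g\,n^{1/2-C_1}\le n^{1-C_1}.
$$
For $C_1$ large, $2^nn^{(1-C_1)m/(4g)}\to0$. So with high probability $\|u(x')-u(X)\|_\infty\ge n^{-C_1}$ for every $x'\ne X$.

Let $x'\ne\pm X$. Some coordinate is saturated in both $u(X)$ and $u(x')$. After possibly replacing $x'$ by $-x'$, they agree there. One minor in the definition of $\mathcal A$ is then at least $n^{-C_1}$ in absolute value. Thus
$$
\mathcal A(u(X),u(x'))\ge n^{-C_1-1}\qquad\text{for all }x'\ne\pm X .
$$

*Growth through one layer.* Take $u,v$ with norms in $[\frac12,1]$, and write $\mathcal A=\mathcal A(u,v)$. Since the layer is odd, we may assume $\langle u,v\rangle\ge0$. The two pre-activations $z,z'$ of a unit are centered Gaussian, with non-negative correlation and standard deviations in $[g_0/2,g_0]$. Given $z$, the standard deviation of $z'$ is at least $g_0\mathcal A$. Consequently:

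- with probability at least $2/5$, both saturate with the same sign;
- with probability at least $1/(5g_0)$, one has $|z|\le\frac12$ and $|z'-z|\ge g_0\mathcal A/2$.

The second bound does not use the sign of the correlation. By Chernoff's inequality, there are at least $n'/3$ units of the first kind and $n'/(6g_0)$ of the second, except with probability $2e^{-cn'}$, where $c>0$ is absolute.

The new vectors $u',v'$ then have norms in $[\frac12,1]$. Summing the minors formed by one unit of each kind gives
$$
\mathcal A(u',v')^2\ge\frac{\min(g_0\mathcal A,1)^2}{72g_0},\qquad\text{that is,}\qquad \mathcal A(u',v')\ge\min\big(2\mathcal A,\tfrac1{144}\big).
$$

*Decoding.* Take $r=\lceil(C_1+1)\log_2n\rceil+1$. For $\Lambda$ large, a union bound covers all $x'$ and all $r$ layers. With high probability, $\mathcal A\ge1/144$ at the input of the last layer, for every $x'\ne\pm X$. Then at least $n'/(6g_0)$ final units have $|z|\le\frac12$ and $|z'-z|\ge1$.

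For each such unit, the probabilities of a positive noisy output under $X$ and $x'$ differ by at least a positive constant depending on $\sigma_0$. The Bhattacharyya coefficient of the two output laws is therefore at most $1-c'$, with $c'=c'(\sigma_0)>0$. The probability that $x'$ is at least as likely as $X$ is at most $(1-c')^{n'/(6g_0)}$, which is below $4^{-n}$ for $\Lambda$ large. Maximum likelihood thus returns $\pm X$ with high probability, and Fano's inequality proves (i).

### S3.2 The weights $W^*$ lose it

With high probability, the map from $u$ to the final pre-activations is Lipschitz with constant $n^{C_2}$, where $C_2$ does not depend on $\kappa$. Take $\kappa=C_2+4$. By (16), replacing $S$ by $\hat S$ moves the final pre-activations by $o(1)$ in unnormalized Euclidean norm. It therefore changes the law of the noisy output by $o(1)$ in total variation.

Let $R_\mu$ be the sign of $\hat S_\mu$ if $|g\hat S_\mu|\ge1$, recorded as a separate symbol. Otherwise let $R_\mu=\lfloor\hat S_\mu/h\rfloor$. Given $\Omega$, these symbols and $\mathsf CX\bmod q$ determine $\varphi(g\hat S)$. The second case has probability at most $1/\ln n$, by (14), and allows at most $n$ values. Hence $H(R_\mu)\le\ln3+1<3$.

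Lemma 4 now bounds the mutual information by $3m+o(n)$, which is at most $\varepsilon n$ for large $n$. This proves (ii). ∎
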